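# Optimal Dimension-Free Nonconvex Rates for Adam with Horizon-Free Decay Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamE replaces the constant exponential decay rates of Adam by functions of the timestep, and its stated nonconvex convergence rate is $O(\log T/\sqrt T)$. In this paper, we determine how far any such schedule can improve this rate uniformly in the dimension. We assume smooth sample losses, bounded stochastic gradients, a bounded initial gap and a positive stabilizer. The decay rates and learning rates are arbitrary sequences, fixed independently of the horizon and the dimension. We prove that the worst-case expected squared gradient norm $B(T)$ of the best of the first $T$ iterates always satisfies $\sum_T (TB(T))^{-2}<\infty$. Conversely, for every nondecreasing positive sequence with $\sum_T a_T^{-2}<\infty$, AdamE with a suitable learning rate attains $O(a_T/T)$, even on average over its iterates. Hence the factor $\log T$ can be lowered to $\sqrt{\log T}(\log\log T)^{1/2+\delta}$ for every $\delta>0$, but not for $\delta=0$. In this worst-case sense, no decay schedule improves on suitably scheduled SGD by more than a constant factor. The hard problems, and their dimensions, depend on $T$.

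## 1 Introduction

Adam (Kingma & Ba, 2014) is a standard optimizer for deep neural networks, and its behavior depends on two exponential decay rates. Several variants let these rates change with time, including AdamNC (Reddi et al., 2018), Generic Adam (Zou et al., 2019) and AdamE (Anonymous). Theorem 3.1 of the AdamE paper states a bound of order $\log T/\sqrt T$ on the average squared gradient norm. The known general lower bounds have order $1/\sqrt T$ (Drori & Shamir, 2020; Arjevani et al., 2023), which SGD attains when the horizon is known (Ghadimi & Lan, 2013).

Related logarithmic gaps have recently been studied for convex objectives. Ou & Wang (2026) prove a logarithmic lower bound for the averaged iterate of AdaGrad. Li et al. (2026) characterize the time-uniform high-probability rates of SGD by a reciprocal-square summability condition. We find the same form of condition for nonconvex stationarity. Here it is needed already in expectation, for the best iterate, and under arbitrary momentum. Our contributions are as follows:

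- **A lower bound for all decay schedules**: With a positive stabilizer and no weight decay, no horizon-free choice of decay rates and learning rates has the dimension-free rate $O(\sqrt{\log T/T})$. No monotonicity is assumed, and the decay rates may approach or equal 1. To our knowledge, even $O(1/\sqrt T)$ had not been excluded for this family.

- **A matching upper bound**: AdamE attains every rate $a_T/T$ with nondecreasing $a_T$ that the lower bound permits.

- **The value of dynamic decay rates**: For each method in the family, one learning-rate sequence for plain SGD matches its dimension-free worst-case average squared gradient norm at all horizons, up to a constant factor.

## 2 Motivation

For SGD with nonincreasing steps $\lambda_t$, the classical bound on the sum of squared gradient norms has order $(1+\sum_{t\le T}\lambda_t^2)/\lambda_T$. The sum in the numerator reflects a real effect. Drori & Shamir (2020) let each noise sample move a fresh coordinate, in a single step, onto a plateau of height about $\lambda_t^2$. The height gained then pays for a longer descent with a large gradient.

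A dynamic first-moment decay rate might seem to prevent this. If the momentum averages $n$ gradients, each noise sample is applied over $n$ steps, and the slope has time to push back. The squared step length caused by noise also shrinks by a factor of about $n$, so its sum can be finite even when $\lambda_t=1/\sqrt t$.

We show that no schedule escapes in this way. We borrow the climbing idea from Drori & Shamir (2020), and we adapt the chain function of Carmon et al. (2020) for the descent. The new ingredient is a division of time into *cells*, which controls both effects for an arbitrary momentum schedule. A clock coordinate then combines them while keeping every sample loss smooth and Lipschitz.

## 3 Algorithm

### 3.1 Details of scheduled methods

Algorithm 1 describes the methods under study.

---

**Algorithm 1** Scheduled Adam-type method

**Input:** numbers $\alpha_t\in[0,1]$, continuous functions $\Lambda_t:\mathbb R^t\to[0,\infty)$, and $x_0=d_0=0$.

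**for** $t=1,2,\dots$ **do**

- $g_t=\nabla f(x_{t-1};\xi_t)$
- $d_t=\alpha_td_{t-1}+(1-\alpha_t)g_t$
- $x_{t,i}=x_{t-1,i}-\Lambda_t(g_{1,i},\dots,g_{t,i})\,d_{t,i}$ for each coordinate $i$

**end for**

---

Adam with learning rates $\lambda_t\ge0$, decay rates $\alpha_t,\beta_t\in[0,1]$ and stabilizer $\varepsilon>0$ is the case

$$\Lambda_t=\frac{\lambda_t}{\sqrt{s_{t,i}}+\varepsilon},\qquad s_t=\beta_ts_{t-1}+(1-\beta_t)g_t^2,\qquad s_0=0. \tag{1}$$

AdamE has $\alpha_t=1-\beta_t=t/(1+t^2)$. Plain SGD, with step $\lambda_t/\varepsilon$, has $\alpha_t=0$ and $\beta_t=1$. Algorithm 1 also includes bias-corrected Adam, AMSGrad, AdaBound, RAdam, Padam and AdaBelief, each with a positive stabilizer and without weight decay.

### 3.2 Problem class

Fix $L,G,\Delta>0$. The class $\mathcal P(L,G,\Delta)$ contains the problems $f=\mathbb E f(\cdot;\xi)$, in any finite dimension and with i.i.d. samples, such that:

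- every $\nabla f(\cdot;\xi)$ is $L$-Lipschitz;
- $\|\nabla f(x;\xi)\|\le G$ for all $x$ and $\xi$;
- $f$ attains its minimum, and $f(0)-\min f\le\Delta$.

All norms are Euclidean. The inputs of Algorithm 1 may depend on $L,G,\Delta$, but not on the problem, its dimension or the horizon. Define

$$S(T)=\sup_{\mathcal P}\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2,\qquad B(T)=\sup_{\mathcal P}\,\mathbb E\min_{0\le t<T}\|\nabla f(x_t)\|^2 .$$

Then $TB(T)\le S(T)$. The AdamE paper measures convergence by the average that appears in $S(T)/T$.

## 4 Convergence Analysis for Nonconvex Case

The upper bound follows the standard descent argument (Ghadimi & Lan, 2013; Zou et al., 2019). We give the proof to obtain a constant that does not depend on the dimension.

**Theorem 4.1**: In (1), suppose that $\alpha_t\le1/t$, $1-\beta_t\le1/t$, and $\lambda_t>0$ is nonincreasing. Then, for some $C=C(L,G,\Delta,\varepsilon)$,

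$$S(T)\le\frac{C}{\lambda_T}\Big(1+\sum_{t=1}^T\lambda_t^2\Big). \tag{2}$$

Both AdamE and SGD meet the conditions on the decay rates.

*Proof of Theorem 4.1.* Let $P_t=\operatorname{diag}(\sqrt{s_t}+\varepsilon)^{-1}$ and $\Gamma=G+\varepsilon$. We have $\Gamma^{-1}I\preceq P_t\preceq\varepsilon^{-1}I$, $\|d_t\|\le G$ and $\|d_t-g_t\|\le2G/t$. Since $|s_{t,i}-s_{t-1,i}|\le G^2/t$, we also have $\|P_t-P_{t-1}\|\le G/(\varepsilon^2\sqrt t)$. Hence

$$\|P_td_t-P_{t-1}g_t\|\le A/\sqrt t,\qquad A=2G/\varepsilon+G^2/\varepsilon^2 .$$

The matrix $P_{t-1}$ is determined before $\xi_t$ is drawn. Smoothness and Young's inequality therefore give

$$\mathbb Ef(x_t)\le\mathbb Ef(x_{t-1})-\frac{\lambda_t}{2\Gamma}\mathbb E\|\nabla f(x_{t-1})\|^2+\frac{\Gamma A^2\lambda_t}{2t}+\frac{LG^2\lambda_t^2}{2\varepsilon^2}.$$

Sum over $t$, and use $2\lambda_t/t\le\lambda_t^2+t^{-2}$ and $\lambda_t\ge\lambda_T$. ∎

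## 5 Lower Bound for Nonconvex Case

We first treat the *linear method*, in which each $\Lambda_t$ is a constant $\eta_t\ge0$. Section 5.4 reduces Algorithm 1 to this case.

### 5.1 Cells and groups

The linear method satisfies

$$x_t=-\sum_{j=1}^tW_{t,j}g_j,\qquad W_{t,j}=(1-\alpha_j)\sum_{i=j}^t\eta_i\prod_{l=j+1}^i\alpha_l. \tag{3}$$

The weights are nonnegative and nondecreasing in $t$. Put

$$M(t',t)=\sum_{j=t'+1}^tW_{t,j},\qquad q_0=0,\qquad q_i=\inf\{t>q_{i-1}:M(q_{i-1},t)\ge1\}.$$

*Cell* $i$ is the set of steps $(q_{i-1},q_i]$. Equation (3) gives the following property.

**(M)** A coordinate whose gradients are all nonpositive is nondecreasing. If its gradients are also at most $-p$ throughout a cell, it advances by at least $p$ during that cell.

*Group* $r\ge0$ consists of cells $2^r,\dots,2^{r+1}-1$. Let $t_r$ be its last step and $\tau_r$ its number of steps. If some cell never ends, its group is the last one and has $t_r=\tau_r=\infty$. Let $r(T)$ denote the group containing step $T$. Define

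$$U_0=1,\qquad U_{r+1}=U_r+\min\{U_r,\,4^r/\tau_r\},\qquad \rho_r=U_r/2^r. \tag{4}$$

Up to constants, $U_r$ will be the height available at the start of group $r$.

**Lemma 5.1**: The sequence $\rho_r$ is nonincreasing and at most 1. Moreover, $\sum_{p\le r}U_p^22^{-p}\le3U_r$.

*Proof of Lemma 5.1.* The first claim follows from $U_{r+1}\le2U_r$. For the second, write $U_p^2=1+\sum_{i<p}(U_{i+1}^2-U_i^2)$ and exchange the sums. Since $U_{i+1}+U_i\le3\cdot2^i$,

$$\sum_{p\le r}U_p^22^{-p}\le2+\sum_{i<r}(U_{i+1}^2-U_i^2)2^{-i}\le2+3(U_r-1).\qquad∎$$

### 5.2 Descent and ascent

Let $\phi(u)=3u^2-2u^3$ on $[0,1]$, extended by 0 on the left and 1 on the right. Then $0\le\phi'\le3/2$, $\phi'$ is 6-Lipschitz, $(\phi')^2\le12\phi$, and $\phi'\ge1$ on $[1/4,3/4]$.

Call a function *tame* if its absolute value, its gradient norm and the Lipschitz constant of its gradient are bounded by absolute constants. Sums and products of boundedly many tame functions are tame. We write $w(t)$, $y(t)$ and $z(t)$ for blocks of $x_t$.

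The first function keeps the gradient at size $\gamma$, at a cost in height of order $\gamma^2$ per cell. For $w\in\mathbb R^n$, with the convention $w_0=2\gamma$, let

$$Q(w)=\frac{\gamma^2}{4}\sum_{l=1}^n\phi\Big(\frac{w_{l-1}}\gamma-1\Big)\,\phi\Big(\frac{w_l+\gamma}{4\gamma}\Big). \tag{5}$$

**Lemma 5.2**: We have $0\le Q\le n\gamma^2$ and $0\le\partial_lQ\le\gamma$, and $Q$ is tame if $n\gamma^2\le1$. Suppose that the block $w$ receives the gradients $-u_j\nabla Q(w(j-1))$, where $u_j\in[0,1]$ and $u_j=0$ for $j\le q_i$. Then

$$\|\nabla Q(w(t))\|\ge\gamma/16\qquad\text{for all }t\le q_{i+n-1}.$$

*Proof of Lemma 5.2.* Differentiation gives

$$\partial_lQ=\frac\gamma{16}\,\phi\Big(\frac{w_{l-1}}\gamma-1\Big)\phi'\Big(\frac{w_l+\gamma}{4\gamma}\Big)+\frac\gamma4\,\phi'\Big(\frac{w_l}\gamma-1\Big)\phi\Big(\frac{w_{l+1}+\gamma}{4\gamma}\Big),$$

where the second term is absent for $l=n$. The stated bounds follow. The Hessian, where it exists, is tridiagonal with bounded entries, which gives tameness.

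We claim that coordinate $l$ receives zero gradient at all steps $j\le q_{i+l-1}$. This is the hypothesis when $l=1$. If it holds for $l$, then (3) and the definition of a cell give $w_l(t)\le\gamma$ for $t<q_{i+l}$. But $\partial_{l+1}Q=0$ whenever $w_l\le\gamma$ and $w_{l+1}=0$. So the claim holds for $l+1$.

Thus $w_n(t)=0$ for $t\le q_{i+n-1}$, and all coordinates are nonnegative by (M). At the first $l$ with $w_l(t)<2\gamma$, the first term of $\partial_lQ$ is at least $\gamma/16$. ∎

The second function converts noise into height.

**Lemma 5.3**: Consider $m$ consecutive cells containing $n$ steps in total, and let $h=\frac1{64}\min\{1,m^2/n\}$. There are a subset $\mathcal J$ of these steps and, in every dimension, a tame function $V$ with the following properties.

1. We have $0\le V\le h$ and $V(0)=0$, and $\partial_iV(y)=0$ whenever $y_i=0$.
2. Let $t$ be at or after the end of the last cell. Suppose that, at each step $j\le t$, the block $y$ receives the gradient $u_j\nabla V(y(j-1))+v_je_{I_j}$. Suppose also that $u_j\in[0,1]$, that the indices $I_j$ are distinct, and that $|v_j|=1$ for $j\in\mathcal J$. Then $V(y(t))=h$.

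*Proof of Lemma 5.3.* Call a step $j$ of cell $i$ a candidate if $M(j,q_i)<1$, and give it the weight $W_{q_i,j}$. The candidates form a final segment of the cell. If $j^*$ is the first one, their total weight is $M(j^*-1,q_i)\ge1$.

Sort the candidate weights from all $m$ cells as $A_1\ge A_2\ge\cdots$. There are at most $n$ of them, and they sum to at least $m$. Since $\sum_{N\le n}N^{-1/2}\le2\sqrt n$, some $N$ satisfies $A_N\ge m/(2\sqrt{nN})$. Let $\mathcal J$ contain the $N$ heaviest candidates and put $a=\sqrt{h/N}$. Every step in $\mathcal J$ then has weight at least $4a$. Define

$$V(y)=h\,\phi\big(\Sigma(y)/N\big),\qquad\Sigma(y)=\sum_i\phi(|y_i|/a).$$

Property 1 is immediate. The function is constant where $\Sigma\ge N$. Elsewhere $\|\nabla\Sigma\|^2\le12N/a^2$, so $\|\nabla V\|\le\frac32\sqrt{12h}$ and $\|\nabla^2V\|\le72+9$ almost everywhere. Thus $V$ is tame. Also $|\partial_iV|\le9a/4$, and $\partial_iV=0$ when $|y_i|\ge a$.

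Take $j\in\mathcal J$, lying in a cell that ends at $q$. Coordinate $I_j$ is zero before step $j$, and it receives noise only at that step. By (3),

$$|y_{I_j}(q)|\ge W_{q,j}-\tfrac94a\,M(j,q)>a .$$

Consider the first time that its absolute value is at least $a$. The last move was outward, so the negative of its momentum points outward. Outside $(-a,a)$ it receives zero gradient, and multiplication by $\alpha_t\ge0$ cannot reverse the momentum. It therefore never returns. All $N$ selected coordinates contribute 1 to $\Sigma(y(t))$, which proves property 2. ∎

### 5.3 The hard problem

**Theorem 5.1**: There is an absolute constant $C_0$ with the following property. For every linear method and every $T\ge1$, there is a problem in $\mathcal P(C_0,C_0,C_0)$, with a finite sample space, on which

$$\min_{0\le t\le T}\|\nabla f(x_t)\|^2\ge2^{-21}\rho_{r(T)}$$

holds with probability at least $1/2$.

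*Proof of Theorem 5.1.* Write $R=r(T)$. Replace the schedule after step $T$ by $\alpha_t=0$ and $\eta_t=1$. This makes every cell finite, and it does not change $R$, $U_R$ or $x_0,\dots,x_T$. Set

$$\gamma^2=2^{-13}\rho_R,\qquad\ell=2^{-8}.$$

**Stages.** Let $J_r$ be the largest power of two not exceeding $U_r$. Split each group $r\le R$ into $J_r$ stages of $2^r/J_r$ cells. Number all stages $k=1,\dots,K$. Stage $k$ consists of the steps $(\sigma_{k-1},\sigma_k]$ and has $m_k$ cells. Since $J_{r+1}\le2J_r$, the numbers $m_k$ are nondecreasing.

Let $Q_k(w^k)$ be the function (5) with $2m_k+1$ coordinates, and put $\bar Q_k=3m_k\gamma^2$. For a stage in group $r$ we have $m_k\le2/\rho_r$. Hence $Q_k\le\bar Q_k\le1$, and $Q_k$ is tame. Let $V_k(y^k)$ and $h_k$ be given by Lemma 5.3 for stage $k$, with $y^k\in\mathbb R^{T^2}$.

At least half of the stages of group $r$ have at most $2\tau_r/J_r$ steps. Therefore

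$$\sum_{k\text{ in group }r}h_k\ge\frac{J_r}{128}\min\Big\{1,\frac{4^r}{2J_r\tau_r}\Big\}\ge\frac{U_{r+1}-U_r}{256}. \tag{6}$$

**The clock.** A scalar coordinate $z$ switches the stages on and off. Given $b_0=0$ and numbers $b_1,\dots,b_K\ge0$, define

$$o_k(z)=\phi\Big(\frac{z-b_{k-1}}\ell+2\Big),\qquad\nu_k(z)=\phi\Big(\frac{z-b_{k-1}}\ell+1\Big),\qquad\pi_k(z)=\phi\Big(\frac{z-b_k}\ell\Big),$$

$$F_0(z,w)=-\sum_{k=1}^K\Big\{\frac{8\ell^2}{m_k}\,\phi\Big(\frac{z-b_{k-1}+\ell}{4\ell}\Big)+o_k\big[(1-\pi_k)Q_k+\pi_k\bar Q_k\big]\Big\}. \tag{7}$$

The *reference run* is the linear method applied to $F_0$ with exact gradients. Both terms in braces are nondecreasing in every variable. The derivative $\partial_zF_0$ is also bounded uniformly in $b$. So, for large $Z$, the map

$$(b_1,\dots,b_K)\mapsto(z(\sigma_1),\dots,z(\sigma_K))$$

sends $[0,Z]^K$ continuously into itself. By Brouwer's fixed-point theorem, we can choose $b$ so that $z(\sigma_k)=b_k$ for all $k$.

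With this choice,

$$b_k\ge b_{k-1}+2\ell. \tag{8}$$

Indeed, otherwise $z$ would stay in $[b_{k-1},b_{k-1}+2\ell]$ during stage $k$. There $\partial_zF_0\le-2\ell/m_k$, so (M) would give an advance of at least $2\ell$ over the $m_k$ cells, a contradiction.

**Bound for the gradient on the reference run.** Let $\sigma_{k-1}\le t\le\sigma_k$. Then $o_k=1$ and $\pi_k=0$ at $z(t)$. By (8), the block $w^k$ receives zero gradient up to step $\sigma_{k-2}$, where $\sigma_{-1}=0$. At most $2m_k$ cells lie between $\sigma_{k-2}$ and $\sigma_k$. Lemma 5.2 gives

$$\|\nabla F_0(z(t),w(t))\|\ge\gamma/16. \tag{9}$$

**The sample losses.** For $x=(z,w,y)$, put

$$F_1(z,y)=\sum_{k=1}^Ko_k\big[(1-\pi_k)V_k+\pi_kh_k\big],\qquad F=F_0+F_1.$$

Define $\chi$ by $\chi(0)=0$ and $\chi'(u)=\phi(u+2)$. Then $\chi\ge-2$, and $\chi(u)=u$ for $u\ge-1$. Let $\xi=(\zeta,I)$ be uniform on $\{-1,1\}\times\{1,\dots,T^2\}$, and set

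$$f(x;\xi)=\chi(F(x))+\zeta\sum_{k=1}^K\nu_k(z)\big(1-\pi_k(z)\big)\sin y_I^k. \tag{10}$$

The mean is $f=\chi\circ F$.

**Bound for the problem constants.** The $k$th summand in each of $F_0$, $F_1$ and the noise term is tame. It is locally constant unless $z\in[b_{k-1}-2\ell,\,b_k+\ell]$. By (8), no point lies in more than three of these intervals. So the gradients of $F$ and of every sample loss are bounded and Lipschitz, with absolute constants.

Since $F(0)\le0$, the initial gap is at most 2. The minimum is attained because $F$ is unchanged when each variable is clamped to a sufficiently large interval. Hence the problem belongs to $\mathcal P(C_0,C_0,C_0)$.

**Agreement with the reference run.** With probability at least $1/2$, the indices $I_1,\dots,I_T$ are distinct. We work on this event. Each coordinate $y_i^k$ stays zero until its index is drawn. The noise at step $j$ therefore has no $(z,w)$ component, and its $y^k$ component is $\zeta_j\nu_k(1-\pi_k)e_{I_j}$.

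Assume inductively that $(z,w)$ agrees with the reference run up to time $t\le T$. At the steps of stage $i$ taken so far, $\nu_i(1-\pi_i)=1$. Apply Lemma 5.3 with $u_j=\chi'(F)\,o_i(1-\pi_i)$, evaluated at $x_{j-1}$. This gives

$$V_i(y^i(t))=h_i\qquad\text{whenever }\sigma_i\le t. \tag{11}$$

Now consider, at $x_t$,

$$\partial_zF_1=\sum_i\Big\{o_i'\big[(1-\pi_i)V_i+\pi_ih_i\big]+o_i\pi_i'(h_i-V_i)\Big\}.$$

If $o_i'\ne0$, then $z(t)<b_{i-1}-\ell$. In this case $\pi_i=0$ and block $y^i$ has received no noise, so $V_i=0$. If $\pi_i'\ne0$, then $z(t)>b_i$, so $t>\sigma_i$ and (11) applies. Thus $\partial_zF_1=0$.

**Bound for $F(x_t)$.** Choose $k$ with $\sigma_{k-1}\le t\le\sigma_k$, and let $r$ be its group. By (6) and (11),

$$F_1\ge(U_r-1)/256 .$$

By (8), only the stages up to $k+1$ contribute to (7). They lie in groups up to $r'=\min\{r+1,R\}$. Lemma 5.1 gives

$$-F_0\le8\ell^2\sum_{p\le r'}J_p^22^{-p}+3\gamma^22^{r+2}\le\big(48\ell^2+12\cdot2^{-13}\big)U_r\le\frac{U_r}{256}.$$

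Hence $F(x_t)\ge-1/256$, so $\chi'(F(x_t))=1$. The $(z,w)$ component of $\nabla f(x_t)$ therefore equals $\nabla F_0$. For $t<T$, the same holds for $g_{t+1}$, which completes the induction.

Finally, (9) gives $\|\nabla f(x_t)\|^2\ge\gamma^2/256=2^{-21}\rho_R$ for all $t\le T$. ∎

### 5.4 The bound for every schedule

**Theorem 5.2**: There is $c=c(L,G,\Delta)>0$ such that every instance of Algorithm 1 satisfies

$$\sum_{T=1}^\infty\frac1{S(T)^2}\le\sum_{T=1}^\infty\frac1{(TB(T))^2}\le\frac6{c^2}. \tag{12}$$

More precisely, let $\omega=\min\{L,G,\Delta\}/C_0$, and form the cells from $\alpha_t$ and $\eta_t=\omega\Lambda_t(0)$. Then

$$B(T)\ge c\,\rho_{r(T)}\qquad\text{for every }T\ge1. \tag{13}$$

The constant does not depend on the decay rates, the learning rates or the stabilizer.

*Proof of Theorem 5.2.* Take the problem of Theorem 5.1. Let $E$ be the linear isometry that repeats every coordinate $p$ times and divides by $\sqrt p$. The losses $\omega f(E^\top X;\xi)$ define a problem in $\mathcal P(L,G,\Delta)$. On this problem, Algorithm 1 produces $X_t=Ex_t$, where

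$$x_{t,i}=x_{t-1,i}-\omega\Lambda_t\Big(\frac{\omega g_{1,i}}{\sqrt p},\dots,\frac{\omega g_{t,i}}{\sqrt p}\Big)d_{t,i},$$

and $g_t,d_t$ are computed from $f$. The gradient at $X_t$ has norm $\omega\|\nabla f(x_t)\|$.

As $p\to\infty$, continuity shows that $x_0,\dots,x_T$ converge to the iterates of the linear method. This holds for each of the finitely many sample sequences. Hence (13) holds with $c=2^{-22}\omega^2$.

For (12), write

$$\rho_{r(T)}^{-2}=1+\sum_{r:\,t_r<T}\big(\rho_{r+1}^{-2}-\rho_r^{-2}\big).$$

Since $\sum_{T>t_r}T^{-2}\le1/t_r\le1/\tau_r$, we get

$$\sum_T\frac1{T^2\rho_{r(T)}^2}\le2+\sum_{r:\,t_r<\infty}\frac{\rho_{r+1}^{-2}-\rho_r^{-2}}{\tau_r}.$$

If $U_{r+1}=2U_r$, the $r$th term is zero. Otherwise (4) gives $1/\tau_r=4^{-r}(U_{r+1}-U_r)$, and the term is at most

$$\frac{4(U_{r+1}-U_r)}{U_{r+1}^2}\le\frac4{U_r}-\frac4{U_{r+1}}.$$

These terms sum to at most 4, which proves (12). ∎

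## 6 Consequences and Discussions

**Theorem 6.1**: Fix $L,G,\Delta,\varepsilon>0$. The following statements hold on $\mathcal P(L,G,\Delta)$.

1. For a positive nondecreasing sequence $a_T$, these conditions are equivalent:
   - some instance of Algorithm 1 has $B(T)=O(a_T/T)$;
   - AdamE with some learning-rate sequence has $S(T)=O(a_T)$;
   - $\sum_Ta_T^{-2}<\infty$.
2. For $T\ge2$, the infimum of $\max_{t\le T}\sqrt t\,B(t)$ over all instances of Algorithm 1 is $\Theta(\sqrt{\log T})$.
3. For every instance of Algorithm 1, plain SGD with some learning-rate sequence satisfies $S_{\rm SGD}(T)\le C'S(T)$ for all $T$. The constant $C'$ does not depend on the instance.
4. For AdamE with $\lambda_t=\lambda/\sqrt t$ and fixed $\lambda>0$, both $B(T)$ and $S(T)/T$ are $\Theta(\log T/\sqrt T)$.

By part 1, the rate $\sqrt{\log T}(\log\log T)^{1/2+\delta}/\sqrt T$ is attainable exactly when $\delta>0$. For $\delta=0$, every schedule exceeds it by an unbounded factor along a sequence of horizons.

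*Proof of Theorem 6.1.* Part 1 follows from (12), the inequality $TB(T)\le S(T)$, and (2) with $\lambda_t=1/a_t$.

For part 2, suppose that $\sqrt t\,B(t)\le H$ for all $t\le T$. Then (12) gives $H^{-2}\sum_{t\le T}1/t\le6/c^2$. For the upper bound, use $\lambda_t=(t\log T)^{-1/2}$ in (2).

For part 3, the sequence $S(t)$ is positive, finite and nondecreasing. Use $\lambda_t=1/S(t)$ in (2), and bound $\sum_t\lambda_t^2$ by (12).

For part 4, the upper bound is (2). Since $\alpha_t\le1/2$ and $\eta_t=\eta_1/\sqrt t$, we have $\eta_j/2\le W_{t,j}\le2\eta_j$. The sum of $\eta_j$ over any cell therefore lies in $[1/2,\,2+\eta_1]$. Hence $q_i=\Theta(i^2)$ and $\tau_r\le t_r=\Theta(4^r)$. By (4), $U_r=\Omega(r+1)$, and (13) gives the lower bound. ∎

These results have two limits of scope. First, they concern guarantees that are uniform in the dimension. The reduction in Section 5.4 works by making each gradient coordinate small compared with the stabilizer. The constant in Theorem 3.1 of the AdamE paper depends on the dimension, and we do not determine the optimal rate in a fixed dimension.

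Second, (12) is a property of Algorithm 1 and does not hold for all stochastic gradient methods. For example, one can restart SGD from $x_0$ in epochs of length $2^k$, with learning rate $2^{-k/2}$. Applying (2) to each epoch gives $S(T)=O(\sqrt T)$. Weight decay, and feedback rules that couple the coordinates, also lie outside our lower bound.

## 7 Conclusions

In this study, we characterized the dimension-free nonconvex rates of Adam with a positive stabilizer and horizon-free schedules, under smooth sample losses and bounded stochastic gradients. A rate $a_T/T$ with nondecreasing $a_T$ is attainable if and only if $\sum_Ta_T^{-2}$ converges. The logarithmic factor in the AdamE rate can thus be reduced to nearly its square root by changing the learning rate alone. In this setting, no time-dependent choice of the two decay rates reduces it further.

## References

- Anonymous. Adaptive exponential decay rates for Adam. Manuscript.
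- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- D. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.
- R. Li, K. Chen and T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.
- W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.
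- S. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- F. Zou, L. Shen, Z. Jie, W. Zhang and W. Liu. A sufficient condition for convergences of Adam and RMSProp. *CVPR*, 2019.
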